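\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A convergence rate dichotomy for Lobatto collocation\\
in unconstrained optimal control with analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lobatto collocation scheme with a square differentiation matrix is
analyzed, without relaxation, for an unconstrained control problem with
terminal cost. The data and solution are assumed analytic in a Bernstein
ellipse with parameter $\rho$, the second variation coercive, and the
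extremal of corank at most one. For large degree $N$ the discrete problem then
has local minimizers with error at most $\rho^{-N/2+o(N)}$, and the control
problem is of one of two types. If it is \emph{regular}, the state, control,
and costate errors are at most $\rho^{-N+o(N)}$. If it is \emph{resonant}, the
control error is the square root of a scalar residual, up to powers of $N$ and
an additive term $\rho^{-N+o(N)}$. The costate error then exceeds a fixed
positive constant unless this residual is as small as $\rho^{-2N+o(N)}$.
Criteria are given for both types. For a standard scalar test problem and a
linear tangent steering problem, the exponential rate of the control, measured
by the upper limit, is exactly halved, and the costate does not converge.
\end{abstract}

\section{Introduction}
This paper determines how fast Lobatto collocation converges for the problem
\begin{equation}\label{P}
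\mbox{minimize } C(x(1))\quad\mbox{subject to}\quad
\dot x(t)=f(t,x(t),u(t)),\;\; t\in[-1,1],\quad x(-1)=x_0,
\end{equation}
with $x(t)\in\RR^n$ and $u(t)\in\RR^m$. Write $\C P_N$ for the polynomials of
degree at most $N$ and $P_N$ for the Legendre polynomial. The Lobatto points
$-1=\tau_0<\dots<\tau_N=1$ are the zeros of $(1-t^2)\dot P_N(t)$, and their
quadrature weights are $\omega_i=2/[N(N+1)P_N(\tau_i)^2]$. The scheme of
\cite{EKR,FR}, also known as the Legendre pseudospectral method, is
\begin{equation}\label{D}
\begin{array}{ll}
\mbox{minimize} & C(x(1))\\
\mbox{subject to} & \dot x(\tau_i)=f(\tau_i,x(\tau_i),U_i),\quad 0\le i\le N,\\
& x(-1)=x_0,\quad x\in\C P_N^n .
\end{array}
\end{equation}
There are $n(N+2)$ equations for the $n(N+1)$ coefficients of the state. Thus
(\ref{D}) imposes $n$ conditions on the control that have no counterpart in
(\ref{P}).

Gauss and Radau collocation have no surplus equations. Their convergence was
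proved by Hager, Hou, and Rao \cite{HHRgauss,HHR} and extended to control
constraints in \cite{HLMRW,hp}. In \cite{HHR} the Lobatto scheme is left open,
with the remark that it can be slower. The evidence is an experiment of Garg
et al.\ \cite{Garg}, in which the Lobatto control converges slowly and the
costate oscillates without converging. The oscillation is attributed there to
a null space of the discrete adjoint equation.

The theory known to us alters the scheme or restricts the dynamics. Since
(\ref{D}) can be infeasible \cite{GKR}, the consistency theorem of \cite{GRKF}
relaxes the collocation equations to inequalities. Kang \cite{Kang} obtains a
rate for the optimal cost of feedback linearizable systems after adding
regularizing constraints. The recent schemes of \cite{AHR,ZJ} remove the
surplus equations by raising the degree of the state. These results do not say
when (\ref{D}) itself is slow, how slow it is, or when its costate fails. We
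address these three questions.

Let $(x^*,u^*)$ be a local minimizer of (\ref{P}), and let $A(t)$ and $B(t)$
be the Jacobians $\nabla_xf$ and $\nabla_uf$ along it. The costate satisfies
\begin{equation}\label{costate}
\dot\lambda^*=-A\tr\lambda^*,\qquad \lambda^*(1)=\nabla C(x^*(1)),\qquad
B\tr\lambda^*=0 .
\end{equation}
Let $H''(t)$ be the Hessian of $\lambda^*(t)\tr f(t,x,u)$ with respect to
$(x,u)$ at the minimizer. Let $\C E_\rho$ be the interior of the ellipse with
foci $\pm1$ whose semiaxes sum to $\rho$. We make three assumptions.
\begin{itemize}
\item[(A1)] For some $\rho>1$, the functions $x^*$ and $u^*$ extend
holomorphically to $\C E_\rho$, and $f$ extends holomorphically to a
neighborhood of $\{(t,x^*(t),u^*(t)):t\in\C E_\rho\}$. The cost $C$ is
analytic near $x^*(1)$.
\item[(A2)] There is $\alpha>0$ such that
\[
\C Q(v):=e(1)\tr\nabla^2C(x^*(1))e(1)+\int_{-1}^1(e,v)\tr H''(e,v)\,dt
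\ \ge\ \alpha\|v\|_{L^2}^2
\]
whenever $v\in L^2$, $\dot e=Ae+Bv$, and $e(-1)=0$.
\item[(A3)] Every solution of $\dot y=-A\tr y$ with $B\tr y\equiv0$ is a
multiple of $\lambda^*$.
\end{itemize}
Condition (A2) is the usual second-order sufficient condition, and no bound on
the size of $A$ is imposed. By (\ref{costate}), the linearized dynamics is
never controllable when $\lambda^*\ne0$. Condition (A3), corank at most one,
says that this unavoidable defect is the only one. It cannot be omitted
(Section~\ref{examples}).

For vectors $Y=(Y_0,\dots,Y_N)$ of nodal values, put
$\ip{Y}{\tilde Y}=\sum\omega_iY_i\tr\tilde Y_i$,
$\|Y\|_\omega^2=\ip YY$, and $\|Y\|_\infty=\max|Y_i|$. Let $U^*$ and
$\Lambda^*$ be the nodal values of $u^*$ and $\lambda^*$, and define
\[
E(x,U)=\max_i\big(|x(\tau_i)-x^*(\tau_i)|+|U_i-U_i^*|\big).
\]
As in \cite{FR}, a \emph{discrete costate} at a feasible point of (\ref{D}) is
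a vector $\Lambda$ such that
$C(x(1))+\sum\omega_i\Lambda_i\tr[f(\tau_i,x(\tau_i),U_i)-\dot x(\tau_i)]$ is
stationary there, with $x(-1)$ held fixed.

Two numbers govern the scheme. Let $\C Z$ consist of the pairs $z=(e,V)$ with
$e\in\C P_N^n$, $e(-1)=0$, and $V\in\RR^{m(N+1)}$, normed by
$\|z\|^2=\|\dot e\|_{L^2}^2+\|V\|_\omega^2$. Let $x^I\in\C P_N^n$ interpolate
$x^*$ at the nodes. The Jacobian and the residual of the constraints at
$(x^I,U^*)$ are
\[
(\C Lz)_i=\dot e(\tau_i)-A(\tau_i)e(\tau_i)-B(\tau_i)V_i,\qquad
d_i=\dot x^I(\tau_i)-\dot x^*(\tau_i).
\]
Let $\psi$ minimize $\|\C L^*Y\|$ subject to $\|Y\|_\omega=1$, and set
\[
\sigma_N=\|\C L^*\psi\|,\qquad r_N=|\ip\psi d| .
\]
By (A1), $r_N=O(R^{-N})$ for each $R<\rho$.

\begin{theorem}\label{main}
If {\rm(A1)--(A3)} hold, there is $\delta>0$ with the following properties.
For large $N$, the cost in $(\ref{D})$ attains its minimum over the feasible
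points with $E\le\delta$, and every point $(x^N,U^N)$ where it does so is a
local minimizer of $(\ref{D})$. Exactly one of the following alternatives
occurs. Its assertions hold for each $R\in(1,\rho)$, some $K=K(R)$, and all
sufficiently large $N$.
\begin{itemize}
\item[\rm(I)] \emph{Regular case:} $\sigma_N\ge N^{-K}$. There is a unique
discrete costate $\Lambda^N$ at $(x^N,U^N)$, and
\begin{equation}\label{full}
E(x^N,U^N)+\|\Lambda^N-\Lambda^*\|_\infty\le R^{-N}.
\end{equation}
\item[\rm(II)] \emph{Resonant case:} $\sigma_N\le R^{-N}$. The error satisfies
\begin{equation}\label{half}
N^{-K}\sqrt{r_N}-R^{-N}\le\|U^N-U^*\|_\infty\le E(x^N,U^N)
\le N^K\sqrt{r_N}+R^{-N}.
\end{equation}
If $r_N\ge R^{-2N}$, there is a unique discrete costate $\Lambda^N$ at
$(x^N,U^N)$, and
\begin{equation}\label{fail}
\|\Lambda^N-\Lambda^*\|_\infty>\delta .
\end{equation}
The lower bound in $(\ref{half})$ holds at every feasible point with
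$E\le\delta$. If $r_N\ge R^{-2N}$, then $(\ref{fail})$ holds for every
discrete costate at every such point.
\end{itemize}
\end{theorem}

In both cases the state and control errors are $O(R^{-N/2})$ for each
$R<\rho$. In the resonant case, define $\rho_1\in[\rho,\infty]$ by
$1/\rho_1=\limsup r_N^{1/N}$. Choosing $R$ with $\rho_1<R^2<\rho^2$ gives
\begin{equation}\label{exact}
\rho_1<\rho^2\quad\Longrightarrow\quad
\limsup_{N\to\infty}\|U^N-U^*\|_\infty^{1/N}=\rho_1^{-1/2}
\ \mbox{ and (\ref{fail}) holds infinitely often}.
\end{equation}
The next theorem identifies the type and $\rho_1$ from the continuous problem
in several settings. For $\xi$ analytic on $[-1,1]$, let $\varrho(\xi)$ be the
supremum of the $R$ for which $\xi$ extends holomorphically to $\C E_R$.

\begin{theorem}\label{criteria}
Suppose that {\rm(A1)--(A3)} hold.
\begin{itemize}
\item[\rm(a)] If $\lambda^*=0$, or if no constant vector $\nu\ne0$ satisfies
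$B\tr\nu\equiv0$, then the problem is regular.
\item[\rm(b)] If $\lambda^*(t)$ is a nonzero multiple of a fixed unit vector
$\nu$ for all $t$, then the problem is resonant and
$\rho_1=\varrho(\nu\tr x^*)$.
\item[\rm(c)] Let $x=(q,\dot q)$ with $\ddot q=F(t,q,\dot q,u)$. The problem
is regular if no nonzero affine function $\pi(t)$ satisfies
$\pi\tr\nabla_uF\equiv0$ along the minimizer. If $F$ depends only on $(t,u)$
and $\lambda^*\ne0$, then the problem is resonant and
$\rho_1=\varrho(\pi\tr F(\cdot,u^*))$, where $\pi$ is the costate of $\dot q$.
\item[\rm(d)] Let the problem be resonant and $t_0=(\rho+1/\rho)/2$. There is
a unit vector $\nu$ such that, for all but at most one real $\kappa$, the
change of state variable $\tilde x=x+\kappa\nu/(t_0-t)$ yields a resonant
problem with $\rho_1=\rho$.
\end{itemize}
\end{theorem}

Suppose that $\lambda^*\ne0$ and $B(t)$ has rank $n-1$ for some $t$; under
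(A3) the rank condition is automatic for $n\le2$. Then (a), (b), and
analyticity show that the problem is resonant if and only if the costate keeps
a fixed direction. For a scalar state the costate error can be described
explicitly. Let $\beta=0.4027\ldots$ be the modulus of the minimum of the
Bessel function $J_0$ on the real line.

\begin{theorem}\label{profile}
Suppose that $n=1$, $\lambda^*\ne0$, and {\rm(A1)--(A2)} hold. Fix
$R\in(1,\rho)$ and let $N\to\infty$ through degrees with $r_N\ge R^{-2N}$.
Then $\Lambda^N$ vanishes at some node for large $N$, and uniformly in $i$,
\[
\Lambda_i^N=\lambda^*(\tau_i)+\gamma_NP_N(\tau_i)+o(1).
\]
The numbers $\gamma_N$ are bounded, and every limit point of $|\gamma_N|$ has
the form $\min\{|\lambda^*(-1)|/\beta_-,\,|\lambda^*(1)|/\beta_+\}$ with
$\beta_\pm\in\{1,\beta\}$.
\end{theorem}

The main difficulty is that the surplus equations involve the highest
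frequency on the grid, where collocation does not approximate the differential
equation. It is not apparent that (A2) and (A3) say anything about them. We
write the spurious adjoint solutions as $P_N$ times a slowly varying envelope.
The coefficients of the envelope equation are rational in the number $M=N+1$
of nodes, and at $M=0$ it is the continuous adjoint equation. Continuation in
$M$ carries the assumptions from $M=0$ to large integers.

Two ingredients have classical sources. The passage through $M=\infty$ adapts
the uniqueness argument of Watson and Nevanlinna for asymptotic series
\cite{Sokal}. Square-root bounds for a constraint that is degenerate only to
first order are familiar from the theory of 2-regular maps \cite{Avakov}.

Section~\ref{setting} sets up the discrete equations, and
Section~\ref{omega} bounds a discrete minimizer by the nearest feasible point.
Sections~\ref{envelope} and \ref{invert} study the envelope equation and the
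singular values of $\C L$. Theorem~\ref{main} is proved in
Section~\ref{infty}, Theorem~\ref{criteria} in Section~\ref{residual}, and
Theorem~\ref{profile} in Section~\ref{examples}, which also contains examples.
Two lemmas of function theory are proved in the Appendix.

\medskip
{\bf Notation.}
A number $R\in(1,\rho)$ is fixed, $\eps=R^{-N}$, and $N$ is sufficiently
large. The letters $c$ and $K$ stand for constants that may change from line
to line and may depend on $R$, but not on $N$. The Chebyshev polynomials are
$T_k$, and a superscript $I$ indicates interpolation at the nodes. Singular
values $s_1\le s_2\le\cdots$ are listed in increasing order, so
$\sigma_N=s_1(\C L^*)$. We put
\[
w(t)=\frac{(t^2-1)\dot P_N(t)}{N(N+1)},\qquad p_i=\sqrt{N/2}\,P_N(\tau_i),
\]
so that $\dot w=P_N$ and $\omega_ip_i^2=1/(N+1)$. The following facts are
standard \cite{CHQZ,Szego}. The quadrature is exact on $\C P_{2N-1}$, and
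$\omega_i\ge2/[N(N+1)]$. For $q\in\C P_N$,
\begin{equation}\label{inverse}
\|q\|_{L^2}\le\|q\|_\omega,\qquad \max_{[-1,1]}|q|\le cN\|q\|_{L^2}.
\end{equation}
If $\xi$ is holomorphic near the closure of $\C E_R$, then $\xi-\xi^I$ and its
derivative are $O(\eps)$ on $[-1,1]$. In particular $\|d\|_\infty\le c\eps$.

\section{Abstract setting}\label{setting}
Identify $z=(e,V)\in\C Z$ with $(x,U)=(x^I+e,U^*+V)$, and write
$\|z\|_\infty=E(x,U)\le cN\|z\|$. The collocation equations are $\Phi(z)=0$,
where
\[
\Phi(z)_i=\dot x(\tau_i)-f(\tau_i,x(\tau_i),U_i),\qquad
\Phi(z)=d+\C Lz-\C N(z),
\]
and $\C N(z)_i$ is the remainder after the linear Taylor term of $f$ at the
$i$-th node. For $\|z\|_\infty$ below a fixed bound, $\Phi'$ is Lipschitz with
constant $cN$, and
\begin{gather}
\sum_i\omega_i\big(|\C N(z)_i|+|(\C N'(z)z)_i|\big)\le c_2\|z\|^2,\label{N1}\\
\|\C N(z)\|_\omega\le c_2\|z\|_\infty\|z\|,\qquad
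\|\C N'(z)z-2\C N(z)\|_\omega\le c_2\|z\|_\infty^2\|z\|,\label{N2}
\end{gather}
with $c_2$ independent of $N$ and $R$. Define
$\ell(z)=C(x(1))-\ip{\Lambda^*}{\Phi(z)}$, which equals the cost at feasible
points. A vector $\Lambda$ is a discrete costate at a feasible $z$ if and only
if
\begin{equation}\label{kkt}
\ell'(z)=\Phi'(z)^*(\Lambda-\Lambda^*).
\end{equation}
Feasible points will come from the following form of Graves' theorem
\cite{Graves}.

\begin{proposition}\label{newton}
Suppose that $s_1(\Phi'(z_0)^*)\ge\sigma>0$, $\|\Phi(z_0)\|_\omega\le\eta$,
and $\Phi'$ has Lipschitz constant $\mu$ on the ball of radius $2\eta/\sigma$
about $z_0$. If $4\mu\eta\le\sigma^2$, then $\Phi$ has a zero in this ball.
\end{proposition}
\begin{proof}
Let $S$ be a right inverse of $\Phi'(z_0)$ with $\|S\|\le1/\sigma$. On
$\|Y\|_\omega\le2\eta$, the derivative of $Y\mapsto Y-\Phi(z_0+SY)$ has norm
at most $2\mu\eta/\sigma^2\le1/2$. The map therefore sends this ball into
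itself and has a fixed point.
\end{proof}

\section{$\omega$-norm bounds for discrete minimizers}\label{omega}
Let $\C De=\C L(e,0)$, and let $\C Q_N(z)=\ell''(0)[z,z]$. Thus $\C Q_N$ is
the expression in (A2) with the integral replaced by quadrature.

\begin{lemma}\label{coercive}
If {\rm(A1)--(A2)} hold, then for all $z=(e,V)\in\C Z$,
\[
\|\dot e\|_{L^2}\le c\|\C De\|_\omega,\qquad
\C Q_N(z)+c\|\C Lz\|_\omega^2\ge\|z\|^2/c,
\]
with $c$ independent of $R$.
\end{lemma}
\begin{proof}
If polynomials $q_N\in\C P_N$ are bounded in the $\omega$-norm and converge
weakly in $L^2$ to $q$, then
\begin{equation}\label{weak}
\ip{\phi}{q_N}\to\int_{-1}^1\phi\,q\,dt\quad\mbox{for every continuous }\phi .
\end{equation}
For polynomial $\phi$ the quadrature is eventually exact, and the general case
follows by uniform approximation.

If the second inequality fails, there are $z$ with $N\to\infty$, $\|z\|=1$,
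$\|\C Lz\|_\omega\to0$, and $\limsup\C Q_N(z)\le0$. Along a subsequence,
$e\to\bar e$ uniformly and weakly in $H^1$. By (\ref{inverse}) we may also
assume that the interpolants of $V$ converge weakly to some $\bar v$. By
(\ref{weak}), $\dot{\bar e}=A\bar e+B\bar v$.

Testing (A2) with controls of small support shows that
$G:=H''_{uu}-\alpha I$ is positive semidefinite. Hence
$\ip V{GV}\ge2\ip\phi{GV}-\ip\phi{G\phi}$ for continuous $\phi$. Pass to the
limit and let $\phi\to\bar v$ in $L^2$ to obtain
$\liminf\ip V{GV}\ge\int\bar v\tr G\bar v$. The terms of $\C Q_N$ containing
$e$ converge by (\ref{weak}). Consequently
\[
\liminf\big(\C Q_N(z)-\alpha\|V\|_\omega^2\big)
\ge\C Q(\bar v)-\alpha\|\bar v\|_{L^2}^2\ge0 .
\]
This forces $\|V\|_\omega\to0$, so $\bar v=0$ and $\bar e=0$. Then
$\|\dot e\|_{L^2}=\|\C Lz+Ae+BV\|_\omega\to0$, contrary to $\|z\|=1$. The
first inequality follows from the same argument with $V=0$.
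\end{proof}

\begin{lemma}\label{growth}
If {\rm(A1)--(A2)} hold, there are $\delta,c_1>0$, independent of $R$, such
that every feasible $z=(e,V)$ with $\|z\|_\infty\le\delta$ satisfies
\begin{gather}
c_1\|z\|^2-c\eps^2\le\ell(z)-\ell(0)\le c(\|z\|^2+\eps^2),\label{g1}\\
\ell'(z)z\ge c_1\|z\|^2-c\eps^2,\qquad\|\ell'(z)\|\le c(\|z\|+\eps),\label{g2}\\
\|z\|\le c(\|V\|_\omega+\eps).\label{g3}
\end{gather}
\end{lemma}
\begin{proof}
Let $\lambda^I$ interpolate $\lambda^*$. The quadrature is exact for the
derivative of $(\lambda^I)\tr e$, so (\ref{costate}) gives
$\ell'(0)z=\ip{\dot\lambda^I-\dot\lambda^*}{e}$. Thus
$\|\ell'(0)\|\le c\eps$. Feasibility and (\ref{N2}) give
$\|\C Lz\|_\omega\le c\eps+c_2\delta\|z\|$. For small $\delta$,
Lemma~\ref{coercive} now yields (\ref{g3}) and
$\C Q_N(z)\ge4c_1\|z\|^2-c\eps^2$ for some $c_1>0$. On the segment from $0$ to
$z$, the Hessian $\ell''$ is bounded and differs from $\ell''(0)$ by
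$O(\delta)$. Taylor's formula completes the proof.
\end{proof}

We fix $\delta$ so small that also $6c_2\delta\le c_1$. The set of feasible
points with $\|z\|_\infty\le\delta$ is compact. If it contains a point
$\tilde z$, then by (\ref{g1}) every minimizer $z^N$ of the cost over this set
satisfies
\begin{equation}\label{quasi}
\|z^N\|\le c(\|\tilde z\|+\eps).
\end{equation}

\section{The envelope equation}\label{envelope}
For a polynomial $a$, define
\[
(\C Ta)(t)=\sum_{i=0}^N\frac{a(t)-a(\tau_i)}{t-\tau_i}.
\]

\begin{lemma}\label{parts}
For every vector polynomial $a$ and every $e\in\C P_N^n$,
\[
\sum_i\omega_ip_i\,a(\tau_i)\tr(\dot e-Ae)(\tau_i)=
\sum_i\omega_ip_i\,(\C Ta-\dot a-A\tr a)(\tau_i)\tr e(\tau_i).
\]
\end{lemma}
\begin{proof}
The product $\omega_ip_i\dot w(\tau_i)$ is independent of $i$. Hence, for a
polynomial $\phi$, the sum $\sum\omega_ip_i\phi(\tau_i)$ is a fixed multiple
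of $\oint\phi/w$ over a large circle. Integration by parts gives
$\oint a\tr\dot e/w=\oint(a\dot w/w-\dot a)\tr e/w$, and
$a\dot w/w=\C Ta+\sum a(\tau_i)/(t-\tau_i)$. The last sum contributes nothing
because $\deg e<\deg w$.
\end{proof}

Thus $(p_ia(\tau_i))$ is almost a null vector of $\C D^*$ when $a$ almost
solves $\C Ta-\dot a=A\tr a$. Expand $a=\sum a_kT_k$, and define $[\phi]_k$ by
$\phi=\sum_{k\ge1}[\phi]_k\dot T_k/k$. We use the identity
\[
\frac{T_k(t)-T_k(\tau)}{t-\tau}=\frac{\dot T_k(t)}k
+2\sum_{l=1}^{k-1}T_l(\tau)\frac{\dot T_{k-l}(t)}{k-l}
\]
and the symmetry of the nodes. With $M=N+1$ and
$g_j(M)=2\sum_iT_{2j}(\tau_i)$, the equation for $a$ becomes
\begin{equation}\label{env}
(M-k)a_k+\sum_{j\ge1}g_j(M)a_{k+2j}=[A\tr a]_k,\qquad k\ge1 .
\end{equation}
The next lemma, proved in the Appendix, lets $M$ be complex.

\begin{lemma}\label{moments}
Each $g_j$ extends to a rational function with $g_j(0)=0$ and
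$g_j(\infty)=1$. For each $r>1$:
\begin{itemize}
\item[\rm(i)] there is $c_0$ such that
$\sum_{2j\le L}|g_j(M)-1|r^{-2j}\le1$ whenever $L\le\infty$ and
${\rm dist}(M,[0,L])>c_0$;
\item[\rm(ii)] $\sum_j|g_j(M)|r^{-2j}$ is bounded on ${\rm Re}\,M<3/4$.
\end{itemize}
\end{lemma}

In particular, (\ref{env}) at $M=0$ reads $\dot a=-A\tr a$.

We also need (\ref{env}) along neighboring trajectories. Given a polynomial
$v$ with values in $\RR^m$, let $x^s$ be the state for $u^s=u^*+sv$, and let
$A^s$ and $B^s$ be the Jacobians along $(x^s,u^s)$. On any closed ellipse
inside $\C E_\rho$, these are holomorphic in $(t,s)$ for $|s|\le s_0$, if
$s_0$ is small. Let $\Gamma^s$ solve $\dot\Gamma=-(A^s)\tr\Gamma$,
$\Gamma(1)=I$. A \emph{sample} is a list of $n$ pairs $(t_l,b_l)$, with
$t_l\in[-1,1]$ and $b_l$ a unit vector in $\RR^m$. For a sample and an
$n\times n$ matrix function $a$, let $\Theta^s[a]$ be the matrix with rows
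$b_l\tr B^s(t_l)\tr a(t_l)$.

\begin{lemma}\label{direction}
If {\rm(A1)--(A3)} hold, then $v$ and a sample can be chosen so that
$\det\Theta^s[\Gamma^s]$ is nonzero at $s=0$ when $\lambda^*=0$, and has a
simple zero at $s=0$ when $\lambda^*\ne0$.
\end{lemma}
\begin{proof}
For any $n$ linearly independent functions $\phi_j:[-1,1]\to\RR^m$, some
sample makes the matrix $(b_l\tr\phi_j(t_l))$ nonsingular. If $\lambda^*=0$,
the columns of $B\tr\Gamma^0$ are independent by (A3), and we are done.

Otherwise these columns span a space $\C W$ of dimension $n-1$. Put
$\lambda^s=\Gamma^s\nabla C(x^s(1))$. The function $(B^s)\tr\lambda^s$ is the
gradient of the cost at $u^s$. It vanishes at $s=0$, and its $s$-derivative
$h_v$ there is linear in $v$ and satisfies $\int h_v\tr v=\C Q(v)$. By (A2),
$v\mapsto h_v$ is injective, so $h_v\notin\C W$ for some polynomial $v$.
Complete $\nabla C(x^*(1))$ to a basis by vectors $\nu_1,\dots,\nu_{n-1}$, and
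choose a sample for the $n$ functions $B\tr\Gamma^0\nu_j$ and $h_v$. Then
$\det\Theta^s[\Gamma^s]\cdot\det(\nu_1,\dots,\nu_{n-1},\nabla C(x^s(1)))$ has
a simple zero, and the second factor is nonzero at $s=0$.
\end{proof}

We keep this $v$ and call this sample \emph{distinguished}.

Choose $R_0>1$ with $R_2:=RR_0<\rho$. For $r\in\{R_0,R_2\}$, the norm
$|a|_r=\sum|a_k|r^k$ is submultiplicative, and
$\sum|[\phi]_k|r^k\le r|\phi|_r$. For $1\le L\le\infty$, consider equations
$1\le k\le L$ of (\ref{env}), with $A^s$ in place of $A$, for a matrix
function $a$ of degree at most $L$ with $a_0=I$. Division by $M-k$ puts them
in the form $a=I+\C K_La$. By Lemma~\ref{moments}(i), for $c_0$ large enough
and $|s|\le s_0$,
\[
\|\C K_L\|\le\frac{c}{{\rm dist}(M,[0,L])}\le\frac13\quad\mbox{on}\quad
\Omega_L=\{M:{\rm dist}(M,[0,L])>c_0\}
\]
in both norms. We include $M=\infty$ in $\Omega_L$ when $L$ is finite. There
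is therefore a unique solution $a^L(t;M,s)$. It is holomorphic in $(M,s)$,
tends to $I$ as ${\rm dist}(M,[0,L])\to\infty$, and satisfies
$|a^L-I|_{R_2}\le1/2$.

Let $L<L'\le\infty$, and let $\Pi_L$ denote truncation to degree $L$. Then
\[
a^{L'}-a^L=\Pi_L\C K_{L'}(a^{L'}-a^L)+(I-\Pi_L)a^{L'} .
\]
The last term has $R_0$-norm at most $(R_0/R_2)^L$, so
\begin{equation}\label{cauchy}
|a^{L'}-a^L|_{R_0}\le cR^{-L}\quad\mbox{on }\Omega_{L'}.
\end{equation}
For a sample, put $\Delta(M,s)=\det\Theta^s[a^\infty(\cdot\,;M,s)]$, where
$M\in\Omega_\infty$.

\begin{proposition}\label{transfer}
Suppose that {\rm(A1)--(A3)} hold. For the distinguished sample,
$\Delta(\cdot,0)$ and $\partial_s\Delta(\cdot,0)$ do not both vanish
identically. If $\lambda^*=0$, then $\Delta(\cdot,0)\not\equiv0$.
\end{proposition}
\begin{proof}
Let $\C F(M,s)a$ be the sequence of differences between the two sides of
(\ref{env}), with $A^s$ in place of $A$. Regard $\C F$ as a map from the
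vector functions with $\sum(1+k)|a_k|R_0^k<\infty$ to the sequences summable
with weight $R_0^k$. By Lemma~\ref{moments}(ii), it is holomorphic for
${\rm Re}\,M<3/4$ and $|s|<s_0$. The operators
\[
\C F_0a=(\C Fa,a_0)\quad\mbox{and}\quad\C F_1a=(\C Fa,a(1))
\]
are compact perturbations of the isomorphism
$a\mapsto((-ka_k)_{k\ge1},a_0)$. Each is thus invertible wherever it is
injective.

The operator $\C F_0(M,0)$ is injective for ${\rm Re}\,M<-c_0$. By the
analytic Fredholm theorem \cite[Thm.~VI.14]{RS}, it is invertible outside a
discrete subset $\Sigma$ of the half-plane ${\rm Re}\,M<3/4$. Hence $a^\infty$
and $\Delta$ continue holomorphically to a neighborhood of each point $(M,0)$
with $M$ in this half-plane and outside $\Sigma$.

The operator $\C F_1(0,0)$ is injective, by uniqueness for the adjoint
differential equation. So near $(M,s)=(0,0)$ there is a holomorphic matrix
solution $\tilde a$ of $\C F\tilde a=0$ with $\tilde a(1)=I$, and
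$\tilde a=\Gamma^s$ when $M=0$. For small $M\notin\Sigma$ and $s$ near $0$, we
have $\tilde a=a^\infty\tilde a_0$, and therefore
\[
\det\Theta^s[\tilde a]=\Delta(M,s)\det\tilde a_0(M,s).
\]
Suppose that $\Delta(\cdot,0)$ and $\partial_s\Delta(\cdot,0)$ vanish on
$\Omega_\infty$. They then vanish on the connected set
$\{{\rm Re}\,M<3/4\}\setminus\Sigma$. The left side and its $s$-derivative
vanish at $(M,0)$ for small $M\notin\Sigma$, and by continuity at $(0,0)$.
This contradicts Lemma~\ref{direction}. For $\lambda^*=0$, the same argument
applies without the derivative.
\end{proof}

The positive integers lie outside $\Omega_\infty$. To reach them, put
$L(N)=N-\lceil c_0\rceil$, so that $N+1\in\Omega_{L(N)}$. The following lemma
is proved in the Appendix.

\begin{lemma}\label{gap}
Let $\phi_0=0$, and for $L\ge1$ let $\phi_L$ be holomorphic on $\Omega_L$ with
$|\phi_L-\phi_{L-1}|\le\mu R^{-L}$ there. Put $\phi=\lim\phi_L$ on
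$\Omega_\infty$ and $\hat\phi_N=\phi_{L(N)}(N+1)$. Then:
\begin{itemize}
\item[\rm(i)] $\hat\phi_N=\lim_L\phi_L(\infty)+O(1/N)$;
\item[\rm(ii)] if $\phi\not\equiv0$, then $|\hat\phi_N|\ge N^{-K}$ for some
$K$ and all large $N$;
\item[\rm(iii)] if $\phi\equiv0$, then $\hat\phi_N=O(r^{-N})$ for each
$r\in(1,R)$.
\end{itemize}
The constants in {\rm(i)} and {\rm(iii)} depend only on $\mu$, $c_0$, $R$,
and $r$.
\end{lemma}

Define $\hat a^s=a^{L(N)}(\cdot\,;N+1,s)$ and $\Theta_N(s)=\Theta^s[\hat a^s]$.
By (\ref{cauchy}) and Cauchy's estimate in $s$, Lemma~\ref{gap} applies at
$s=0$ to the entries of $a^L(t;M,s)$, to $\det\Theta^s[a^L]$, and to the
$s$-derivative of this determinant. The constant $\mu$ is independent of $t$
and of the sample. Part (i) gives
\begin{equation}\label{flat}
\hat a^0=I+O(1/N)\quad\mbox{uniformly on }[-1,1].
\end{equation}

\section{Invertibility up to one mode}\label{invert}
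For real $s$, let $\Phi^s$, $\C L^s$, $\C D^s$, and $d^s$ be defined as
before, with $(x^s,u^s)$ in place of $(x^*,u^*)$. Decrease $s_0$ so that the
first bound of Lemma~\ref{coercive} holds uniformly for $\C D^s$. For
$\nu\in\RR^n$, put $(\Psi\nu)_i=p_i\hat a^s(\tau_i)\nu$. Since
$\omega_ip_i^2=1/(N+1)$,
\[
|\nu|/2\le\|\Psi\nu\|_\omega\le3|\nu|/2 .
\]
The residual of $\hat a^s$ in the envelope equation is
$-\sum_{k>L(N)}[(A^s)\tr\hat a^s]_k\dot T_k/k$. This is $O(\eps)$ on $[-1,1]$
because $R_2>R$. By Lemma~\ref{parts},
\begin{equation}\label{mode}
\|(\C D^s)^*\Psi\nu\|\le c\eps|\nu| .
\end{equation}

\begin{lemma}\label{reduce}
Suppose that {\rm(A1)--(A2)} hold and $|s|\le s_0$. Every
$Y\in\RR^{n(N+1)}$ can be written
\begin{equation}\label{split}
Y=\Psi\nu+Y',\qquad|\nu|\le c\|Y\|_\omega,\qquad
\|Y'\|_\omega\le c\|(\C L^s)^*Y\|+c\eps\|Y\|_\omega .
\end{equation}
Moreover, for every sample and $j=1,2$,
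\begin{equation}\label{compare}
\min\{1,s_j(\Theta_N(s))\}\le N^K\big(s_j((\C L^s)^*)+\eps\big),
\end{equation}
where the left side is read as $1$ when $j>n$.
\end{lemma}
\begin{proof}
We omit $s$. Note that $\|\C L^*Y\|^2=\|\C D^*Y\|^2+\|B\tr Y\|_\omega^2$. The
map $\C D$ is bounded below and goes from dimension $nN$ to dimension
$n(N+1)$. So $\ker\C D^*$ has dimension $n$, and the orthogonal projector
$\Pi$ onto it satisfies $\|Y-\Pi Y\|_\omega\le c\|\C D^*Y\|$. By (\ref{mode}),
$\Pi\Psi$ is a bijection onto $\ker\C D^*$ with bounded inverse. Choosing
$\nu$ with $\Pi\Psi\nu=\Pi Y$ gives (\ref{split}).

The function $B\tr\hat a\nu$ has $R_2$-norm at most $c|\nu|$, so it is within
$c\eps|\nu|$ of a polynomial of degree $N$. Its nodal values are bounded by
$\sqrt{N+1}\,\|B\tr\Psi\nu\|_\omega$. From (\ref{inverse}) and (\ref{split}),
\[
|\Theta_N\nu|\le N^K\big(\|\C L^*Y\|+\eps\|Y\|_\omega\big).
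\]
Take a $j$-dimensional space on which
$\|\C L^*Y\|\le s_j(\C L^*)\|Y\|_\omega$. If $s_j(\C L^*)$ exceeds a small
fixed constant, (\ref{compare}) is trivial. Otherwise (\ref{split}) gives
$\|Y\|_\omega\le c|\nu|$ on this space. The corresponding vectors $\nu$ then
form a $j$-dimensional space, and (\ref{compare}) follows from the min--max
principle.
\end{proof}

\begin{proposition}\label{dichotomy}
Suppose that {\rm(A1)--(A3)} hold. If $\Delta(\cdot,0)\not\equiv0$ for some
sample, then $\sigma_N\ge N^{-K}$. Otherwise, for every $r\in(1,\rho)$ there
is $K$ such that, for large $N$,
\begin{equation}\label{res}
\sigma_N\le r^{-N},\qquad s_2(\C L^*)\ge N^{-K},\qquad
s_1((\C L^s)^*)\ge N^{-K}s\ \mbox{ for }\ r^{-N}\le s\le N^{-K}.
\end{equation}
\end{proposition}
\begin{proof}
The matrices $\Theta_N(s)$ and their first two $s$-derivatives are bounded
near $s=0$, uniformly in $N$. In the first case, Lemma~\ref{gap}(ii) gives
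$|\det\Theta_N(0)|\ge N^{-K}$, and (\ref{compare}) applies.

In the second case, suppose first that $r<R$, and fix $\tilde r\in(r,R)$. By
Lemma~\ref{gap}(iii),
\begin{equation}\label{alldet}
|\det\Theta_N(0)|\le c\tilde r^{-N}\quad\mbox{uniformly over all samples}.
\end{equation}
From now on use the distinguished sample. Proposition~\ref{transfer} and
Lemma~\ref{gap}(ii) give $|\partial_s\det\Theta_N(0)|\ge N^{-K}$. Hence
\[
|\det\Theta_N(s)|\ge N^{-K}s-c\tilde r^{-N}-cs^2 ,
\]
and (\ref{compare}) yields the third bound in (\ref{res}).

By Jacobi's formula for the derivative of a determinant, the adjugate of
$\Theta_N(0)$ has norm at least $N^{-K}$. This norm is the product of the
$n-1$ largest singular values, so (\ref{compare}) yields the second bound.

Let $\nu$ be a largest column of the adjugate, say the $l$-th. Then
$b\tr B(t)\tr\hat a^0(t)\nu$ is the determinant for the sample in which
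$(t_l,b_l)$ is replaced by $(t,b)$. By (\ref{alldet}) and (\ref{mode}),
$\|\C L^*\Psi\nu\|\le c\tilde r^{-N}$, while $|\nu|\ge N^{-K}$. This gives the
first bound.

Finally, the conclusions about $\sigma_N$ in the two cases exclude each other.
The case that occurs is therefore the same for all $R<\rho$, and the
restriction $r<R$ can be removed.
\end{proof}

These are the regular and the resonant case. In the latter, apply
(\ref{split}) to $\psi$. Since $|Y_i'/p_i|\le\sqrt{N+1}\,\|Y'\|_\omega$, it
follows from (\ref{flat}) that, uniformly in $i$,
\begin{equation}\label{psi}
\psi_i=p_i\big(\nu_N+O(1/N)\big),\qquad|\nu_N|\to1 .
\end{equation}

\section{$\infty$-norm bounds}\label{infty}
We now prove Theorem~\ref{main}. Given $R$, apply the preceding sections with
a number $R_1\in(R,\rho)$ in its place. Thus $\eps=R_1^{-N}$, and
$N^K\eps=o(R^{-N})$ for every $K$.

\emph{The regular case.}
Proposition~\ref{newton} with $z_0=0$ gives a feasible point of norm at most
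$N^K\eps$. By (\ref{quasi}), $\|z^N\|\le N^K\eps$. In particular
$\|z^N\|_\infty<\delta$, so $z^N$ is a local minimizer. Since
$s_1(\Phi'(z^N)^*)\ge\sigma_N/2$, a unique discrete costate exists. By
(\ref{kkt}) and (\ref{g2}), $\|\Lambda^N-\Lambda^*\|_\omega\le N^K\eps$.
Passing to the sup-norm costs a factor $cN$, and (\ref{full}) follows.

\emph{The upper bound in the resonant case.}
We move the base point until the Jacobian is large enough for
Proposition~\ref{newton}. The vector $\psi$ is an eigenvector of $\C L\C L^*$.
By the second bound in (\ref{res}),
\[
d=\ip\psi d\,\psi-\C Lz_0\quad\mbox{with}\quad\|z_0\|\le N^K\eps .
\]
The residual $d^s$ is holomorphic in $s$ and is $O(\eps)$ for $|s|\le s_0$,
so $\|d^s-d\|_\omega\le c|s|\eps$. Also $\|\C L^s-\C L\|\le c|s|$. Take
$s=N^J(\sqrt{r_N}+\eps)$, with $J$ a constant to be chosen. This $s$ is
exponentially small. With $K$ independent of $J$, we have
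\[
\|\Phi^s(z_0)\|_\omega\le r_N+N^K(s\eps+\eps^2)\le3N^{K-J}s^2,\qquad
s_1\big((\Phi^s)'(z_0)^*\big)\ge(N^{-K}-N^{K-J})s .
\]
For $J$ large, Proposition~\ref{newton} gives a zero of $\Phi^s$ within
distance $s$ of $z_0$. It represents a feasible point of (\ref{D}) within
distance $cs$ of $(x^I,U^*)$. By (\ref{quasi}),
\begin{equation}\label{upper}
\|z^N\|\le N^K(\sqrt{r_N}+\eps).
\end{equation}
Hence $z^N$ is a local minimizer and the upper bound in (\ref{half}) holds.

\emph{The lower bound.}
If $z$ is feasible and $\|z\|_\infty\le\delta$, then $d=\C N(z)-\C Lz$. By
(\ref{N2}) and (\ref{res}),
\begin{equation}\label{lower}
r_N\le cN\|z\|^2+\eps\|z\| .
\end{equation}
With (\ref{g3}), this gives $\sqrt{r_N}\le N^K(\|V\|_\infty+\eps)$, as
required.

\emph{Existence of the costate.}
Let $r_N\ge R^{-2N}$ and $z=z^N$. Then $\eps/\sqrt{r_N}$ is exponentially
small, and $\|z\|\le N^K\sqrt{r_N}$. It is enough to show that $\Phi'(z)$ is
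onto. At a feasible point,
\begin{equation}\label{euler}
\Phi'(z)z=-d+\C N(z)-\C N'(z)z .
\end{equation}
Suppose that $\Phi'(z)^*Y=0$ with $\|Y\|_\omega=1$. Then
$\|\C L^*Y\|\le cN\|z\|$. By (\ref{res}), $Y=\gamma\psi+Y'$ with
$\|Y'\|_\omega\le N^K\|z\|$ and $|\gamma|\to1$. Pairing (\ref{euler}) with $Y$
and using (\ref{N2}) gives $\ip Y{d+\C N(z)}=O(N^2\|z\|^3)$. On the other
hand, $d+\C N(z)=2d+\C Lz$, so
$\ip\psi{d+\C N(z)}=2\ip\psi d+O(\eps\|z\|)$. Bounding the contribution of
$Y'$ by the Schwarz inequality, we obtain
\[
r_N\le N^K(\eps\|z\|+\|z\|^3)\le N^K\big(\eps\sqrt{r_N}+r_N^{3/2}\big)=o(r_N),
\]
which is impossible.

\emph{Failure of the costate.}
Let $r_N\ge R^{-2N}$, let $z$ be feasible with $\|z\|_\infty\le\delta$, and
let $\Lambda$ be a discrete costate at $z$. Suppose that
$W=\Lambda-\Lambda^*$ satisfies $\|W\|_\infty\le\delta$. Apply (\ref{kkt}) to
$z$ and use (\ref{g2}), (\ref{euler}), and (\ref{N1}):
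\begin{equation}\label{test}
c_1\|z\|^2\le|\ip Wd|+c_2\delta\|z\|^2+c\eps^2 .
\end{equation}
In particular $\|z\|\le c\sqrt\eps$. Write $W=\gamma\psi+W'$ with
$W'\perp\psi$. Since $\C L^*W=\ell'(z)+\C N'(z)^*W$, it follows from
(\ref{res}) and (\ref{g2}) that $\|W'\|_\omega\le N^K(\|z\|+\eps)$. This is
exponentially small, so $\|\gamma\psi\|_\infty\le2\delta$. Therefore
\[
|\ip Wd|=\big|\ip{\gamma\psi}{\C N(z)-\C Lz}+\ip{W'}d\big|
\le2c_2\delta\|z\|^2+N^K\eps(\|z\|+\eps).
\]
Insert this in (\ref{test}) and recall that $6c_2\delta\le c_1$. We obtain
$\|z\|\le N^K\eps$. Then (\ref{lower}) gives $r_N\le N^K\eps^2<R^{-2N}$, a
contradiction. Theorem~\ref{main} is proved.

\section{Analysis of the resonant residual}\label{residual}

\begin{lemma}\label{rate}
Let $\xi$ be a scalar function analytic on $[-1,1]$, and let numbers
$\theta_i=\theta_i(N)$ satisfy $\max_i|\theta_i-1|\to0$. Then
\[
S_N=\sum_i\omega_ip_i\theta_i(\dot\xi^I-\dot\xi)(\tau_i)
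\quad\mbox{satisfies}\quad\limsup_{N\to\infty}|S_N|^{1/N}=1/\varrho(\xi).
\]
\end{lemma}
\begin{proof}
Let $M=N+1$. Differentiating Hermite's formula for the interpolation error at
the nodes gives
\[
S_N=-\sqrt{\frac2N}\;\frac1{2\pi{\rm i}}\oint\frac{\xi(t)}{w(t)}\,
\frac1M\sum_i\frac{\theta_i}{t-\tau_i}\,dt .
\]
Substitute $t=(\zeta+1/\zeta)/2$ with $|\zeta|<1$. Then
\[
w=\kappa_N\zeta^{-M}\exp\Big(-\sum_j\frac{g_j\zeta^{2j}}{2j}\Big),\qquad
\sum_i\frac{(1/\zeta-\zeta)/2}{t-\tau_i}=M+\sum_jg_j\zeta^{2j},
\]
where $\kappa_N=\binom{2N}N/(M2^{2N+1})$ is of order $N^{-3/2}$. We have
$g_j(M)\to1$ for each $j$, and $|g_j(M)|\le2M$. Together with
Lemma~\ref{moments}(i), this shows that
$\sum g_j\zeta^{2j}\to\sum\zeta^{2j}$ locally uniformly in the unit disc. The
exponential therefore tends to $(1-\zeta^2)^{1/2}$.

Expand $\xi(t)(1-\zeta^2)^{-1/2}=\sum_{k\in\mathbb Z}\xi_k\zeta^{-k}$ on
$1/\varrho(\xi)<|\zeta|<1$. Since $(1-\zeta^2)^{\pm1/2}$ are holomorphic in
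the disc, $\limsup_{k\to+\infty}|\xi_k|^{1/k}=1/\varrho(\xi)$. Fix
$1<r_0<r<\varrho(\xi)$. Cauchy's estimates give
\[
S_N=\pm\frac{\sqrt{2/N}}{\kappa_N}\Big(\xi_M+\sum_{j\ge0}\eta_{Nj}\xi_{M+j}\Big),
\qquad\sup_j|\eta_{Nj}|r_0^{-j}\to0 .
\]
This proves that the upper limit is at most $1/\varrho(\xi)$.

Conversely, let $\tilde r>\varrho(\xi)$, and take a large $k$ with
$|\xi_k|\ge\tilde r^{-k}$. Let $M\ge k$ maximize $|\xi_l|r^l$ over $l\ge k$.
Then $|\xi_M|\ge\tilde r^{-M}$ and $|\xi_{M+j}|\le r^{-j}|\xi_M|$. For this
$M$ the expression in parentheses is $\xi_M(1+o(1))$. Letting $\tilde r$
decrease to $\varrho(\xi)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{criteria}]
The case $\lambda^*=0$ is covered by Propositions~\ref{transfer} and
\ref{dichotomy}. If the problem is resonant, then $\Delta(M,0)=0$ for every
sample. Hence for each real $M<-c_0$ there is a unit vector $\nu(M)$ such that
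\begin{equation}\label{null}
a=a^\infty(\cdot\,;M,0)\nu(M)\quad\mbox{satisfies}\quad B\tr a\equiv0 .
\end{equation}
Since $a^\infty\to I$ as $M\to-\infty$, any limit point $\nu$ of $\nu(M)$ has
$B\tr\nu\equiv0$. This proves (a).

In (b), (\ref{costate}) shows that $A\tr\nu$ is parallel to $\nu$ and
$B\tr\nu=0$. So the $N+1$ numbers $\nu\tr(\C Lz)_i$ depend only on $\nu\tr e$,
which ranges over a space of dimension $N$. Thus $\C L^*$ has a null vector
whose entries are all parallel to $\nu$, and the problem is resonant. By
(\ref{res}) this vector is a multiple of $\psi$. By (\ref{psi}),
$\psi_i=\pm p_i\theta_i\nu$ with $\theta_i\to1$ uniformly. Apply
Lemma~\ref{rate} to $\xi=\nu\tr x^*$.

In (c), suppose that the problem is resonant. Write the function in
(\ref{null}) as $(Mb,y)$, rescaled so that $|b|_{R_0}+|y|_{R_0}=1$. Equation
(\ref{env}) splits into
\begin{align*}
(M-k)b_k+\textstyle\sum_jg_jb_{k+2j}&=M^{-1}[(\nabla_qF)\tr y]_k,\\
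(M-k)y_k+\textstyle\sum_jg_jy_{k+2j}&=M[b]_k+[(\nabla_{\dot q}F)\tr y]_k .
\end{align*}
Since $|M-k|\ge|M|$, the first equation gives $b=b_0+O(1/|M|)$ in the
$R_0$-norm. The second then gives $y=y_0+b_0t+O(1/|M|)$. Along a sequence
$M\to-\infty$, $y$ tends to a nonzero affine function $\pi$ with
$\pi\tr\nabla_uF\equiv0$. This proves the first assertion.

If $F=F(t,u)$, then $\lambda^*=(-\dot\pi,\pi)$ with $\pi$ affine and nonzero.
The polynomial $a=(N\dot\pi,\pi)$ satisfies $\C Ta-\dot a=A\tr a$ and
$B\tr a=0$. By Lemma~\ref{parts}, $Y_i=p_ia(\tau_i)$ is a null vector of
$\C L^*$. So the problem is resonant, $\psi=\pm Y/\|Y\|_\omega$, and
$1/c\le\|Y\|_\omega\le cN$. Lemma~\ref{parts} with $e=x^I$ gives
$\ip Yd=-\sum\omega_ip_ih(\tau_i)$, where $h=\pi\tr F(\cdot,u^*)$. Let $\xi$
be an antiderivative of $h$. Since $\sum\omega_ip_i\dot\xi^I(\tau_i)=0$, we
have $\ip Yd=S_N$ with all $\theta_i=1$, and Lemma~\ref{rate} applies.

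In (d), the change of variable preserves (A1)--(A3), $A$, and $B$, and hence
$\psi$. Let $\nu$ be a limit point of the vectors $\nu_N$ in (\ref{psi}). The
interpolation error of $1/(t_0-t)$ is $w(t)/[w(t_0)(t_0-t)]$. So, along the
corresponding subsequence, $\ip\psi d$ changes by
\[
-\kappa\,\frac{\sqrt{2/N}}{w(t_0)}\,\frac1{N+1}\sum_i\frac{1+o(1)}{t_0-\tau_i}.
\]
Since $0<w(t_0)\le c\rho^N$, two different values of $\kappa$ cannot both give
$\rho_1>\rho$.
\end{proof}

\section{The scalar case and illustrations}\label{examples}

\begin{proof}[Proof of Theorem~\ref{profile}]
Here $\lambda^*$ has no zeros, so $B\equiv0$, (A3) holds, and the problem is
resonant. Let $W=\Lambda^N-\Lambda^*$. By (\ref{kkt}) and (\ref{upper}), the
ratio $\|\C L^*W\|/(1+\|W\|_\omega)$ is exponentially small. From
(\ref{split}) and (\ref{flat}) we obtain numbers $\gamma_N$ with
\begin{equation}\label{W}
W_i=\gamma_NP_N(\tau_i)+o(1+|\gamma_N|).
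\end{equation}

Stationarity in $U_i$ says that $\Lambda_i^N\nabla_uf=0$ at each node. If
$\Lambda_i^N\ne0$, then every variation of $U_i$ alone lies in the kernel of
$\Phi'(z^N)$. As $\Phi'(z^N)$ is onto, the second-order necessary condition
shows that $\Lambda_i^N\nabla_{uu}f$ is positive semidefinite at this node.
But $\lambda^*\nabla_{uu}f$ is uniformly positive definite near the optimal
trajectory. Hence $\Lambda_i^N/\lambda^*(\tau_i)\ge0$ for all $i$.

If no $\Lambda_i^N$ vanished, then $\nabla_uf=0$ at all nodes, and the same
definiteness would give $|V_i|\le c|e(\tau_i)|$. Since $\C Lz=\C De$,
Lemma~\ref{coercive} and (\ref{N2}) would give
$\|z^N\|\le c(\eps+\|z^N\|_\infty\|z^N\|)$, with $\eps$ as in
Section~\ref{infty}. Thus $\|z^N\|\le c\eps$, contrary to (\ref{lower}) and
$r_N\ge R^{-2N}$.

We conclude that $\min_i\Lambda_i^N/\lambda^*(\tau_i)=0$. By (\ref{W}), for
one choice of the sign,
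\[
|\gamma_N|\max_i\frac{\pm P_N(\tau_i)}{|\lambda^*(\tau_i)|}=1+o(1+|\gamma_N|).
\]
The values $P_N(\tau_i)$ alternate in sign, have modulus $1$ at the ends, and
decrease in modulus toward the center. They tend to zero on compact subsets of
$(-1,1)$, and $P_N(\tau_{N-1})\to-\beta$
\cite[Thms.~7.3.1, 7.3.3, 8.1.1]{Szego}. The maximum is therefore
$\max\{\beta_-/|\lambda^*(-1)|,\,\beta_+/|\lambda^*(1)|\}+o(1)$, where
$\beta_\pm\in\{1,\beta\}$ depend on the sign and on the parity of $N$. The
theorem follows.
\end{proof}

The numbers below come from the theorems; no computed solutions of (\ref{D})
are reported.

\emph{The test problem of} \cite{Garg,HHR}.
After a shift of time, the problem is to minimize $-x(1)$ subject to
$\dot x=\frac52(-x+xu-u^2)$ and $x(-1)=1$. Its solution is
$x^*=2u^*=4/(1+3e^{2.5(t+1)})$. The poles nearest to the interval are
$-1+(-\ln3\pm\pi{\rm i})/2.5$, so (A1) holds with
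$\rho=\varrho(x^*)=3.81\ldots$. Condition (A2) holds because $B=0$ and
$H''_{uu}=-5\lambda^*>0$. The value $\log_{10}\rho\approx0.58$ agrees with the
slope of about $0.6$ observed for the Radau control in \cite{HHR}.

By Theorem~\ref{criteria}(b) and (\ref{exact}), the Lobatto control has half
this slope, about $0.29$, in the sense of the upper limit. Furthermore,
$\lambda^*(1)=-1$ and $\lambda^*(-1)=-16/(e^{-5}+9e^5+6)$. For
$\sqrt\rho<R<\rho$, infinitely many $N$ satisfy $r_N\ge R^{-2N}$. Along them,
the only possible limit points of $\|\Lambda^N-\Lambda^*\|_\infty$ are
\[
|\lambda^*(-1)|\approx0.0119\quad\mbox{and}\quad
|\lambda^*(-1)|/\beta\approx0.0296 .
\]
The profile $P_N(\tau_i)$ accounts for the observation in \cite{AHR} that the
oscillation is largest near the ends of the interval.

\emph{Linear tangent steering.}
Let $q\in\RR^2$ and $\ddot q=(\cos u,\sin u)-k\dot q$, with cost
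$q_2(1)-\dot q_1(1)-\dot q_2(1)$. For $k=0$, the costate of $\dot q$ is
$\pi=-(1,t)$. Thus $\tan u^*=t$, and (A1) holds with $\rho=1+\sqrt2$. The only
nonzero entry of $H''$ is $H''_{uu}=|\pi|$, which gives (A2). An affine
function parallel to $(1,t)$ for all $t$ is a constant multiple of it, which
gives (A3). Since $\pi\tr F(t,u^*)=-\sqrt{1+t^2}$, Theorem~\ref{criteria}(c)
yields $\rho_1=\rho$. The rate is halved and the costate does not converge.

For $k\ne0$, the assumptions hold for some $\rho>1$ by the same reasoning,
since $e^{-kt}\pi$ is affine in $e^{-kt}$. Now
$\tan u^*=1+(1-e^{k(1-t)})/k$, which is not a quotient of affine functions of
$t$. By Theorem~\ref{criteria}(c), the problem is regular. Any nonzero drag
therefore restores (\ref{full}) for large $N$.

\emph{The role of} (A3).
Minimize $x_2(1)$ subject to $\dot x_1=1/(t_0-t)+u^k$ and $\dot x_2=u^2$,
where $k\ge3$ is an integer and $t_0=(\rho+1/\rho)/2$. Then $u^*=0$, and
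(A1)--(A2) hold, but the corank is two. Every feasible point of (\ref{D})
satisfies
\[
\sum_i\frac{U_i^k}{\dot w(\tau_i)}
=-\sum_i\frac1{\dot w(\tau_i)(t_0-\tau_i)}=-\frac1{w(t_0)} .
\]
Hence $\|U\|_\infty\ge N^{-K}\rho^{-N/k}$, which is worse than half the rate.
If the term $u^k$ is deleted, (\ref{D}) is infeasible for every $N$.

\section{Conclusions}
For an analytic unconstrained problem with a coercive second variation and
corank at most one, unrelaxed Lobatto collocation has local minimizers that
converge with at least half the exponential rate provided by the analyticity.
The smallest singular value of the constraint Jacobian is either bounded below
by a power of $1/N$ or exponentially small. In the first case the state,
control, and costate converge at the full rate. In the second, the control
absorbs a scalar residual through a quadratic term. Unless this residual is
exceptionally small, the control error is essentially its square root and the
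costate does not converge. The exponents $K$ are not made explicit, and
analyticity is used in an essential way. Finite smoothness, constraints, and
mesh refinement are not treated.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{moments}]
For $M=N+1$, the polynomial $w$ satisfies $(t^2-1)\ddot w=M(M-1)w$. With
$t=(\zeta+1/\zeta)/2$ and $\vartheta=\zeta\,d/d\zeta$, this equation is
\begin{equation}\label{ode}
\vartheta^2w+\frac{1+\zeta^2}{1-\zeta^2}\,\vartheta w=M(M-1)w .
\end{equation}
For every complex $M\notin\{3/2,5/2,\dots\}$, it has a unique formal solution
$\zeta^{-M}G$ with $G=\sum_{j\ge0}G_j\zeta^{2j}$ and $G_0=1$. The coefficients
obey
\[
G_j=\frac{j-3/2}{j}\cdot\frac{j-1-M}{j+1/2-M}\,G_{j-1}.
\]
Define rational functions $g_j(M)$ by
$g:=M-\vartheta G/G=M+\sum_{j\ge1}g_j\zeta^{2j}$. When $M=N+1$, uniqueness
gives $G=\prod_i(1-2\tau_i\zeta+\zeta^2)$. Then
$g=\sum_i(1+2\sum_{k\ge1}T_k(\tau_i)\zeta^k)$, so the two definitions of $g_j$
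agree. When $M=0$, we have $G=1$ and $g_j=0$.

If ${\rm Re}\,M<3/4$, then $|j-1-M|\le|j+1/2-M|$ for all $j\ge1$. Hence
$|G_j|\le|\binom{1/2}{j}|$ and $|G-1|\le1-\sqrt{1-|\zeta|^2}$. So
$\vartheta G/G$ is bounded on compact subsets of the unit disc, uniformly in
$M$, and Cauchy's estimates give (ii).

By (\ref{ode}), $g^2-\vartheta g-g(1+\zeta^2)/(1-\zeta^2)=M(M-1)$. Comparing
coefficients and writing $h_j=g_j-1$, we find
\[
(2M-2j-1)h_j=3j-\sum_{l=1}^{j-1}h_lh_{j-l}.
\]
Thus $h_j(\infty)=0$. Put $m_J=\sum_{j\le J}|h_j|r^{-2j}$ and
$b=\sum_j3jr^{-2j}$. If $2J\le L$ and ${\rm dist}(M,[0,L])>c_0$, then
$m_J\le(b+m_{J-1}^2)/(2c_0)$. For $2c_0\ge b+1$, induction gives $m_J\le1$,
which is (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gap}]
For $|M|>L+c_0$, expand $\phi_L-\phi_{L-1}=\sum_{j\ge0}b_{jL}M^{-j}$. Cauchy's
estimates give $|b_{jL}|\le\mu R^{-L}(L+c_0)^j$, so $b_j=\sum_Lb_{jL}$
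converges. Put $q_L=2(L+c_0)/|M|$. For $M\in\Omega_L$ and $k\ge0$,
\[
\Big|\phi_L(M)-\phi_{L-1}(M)-\sum_{j<k}b_{jL}M^{-j}\Big|\le3\mu R^{-L}q_L^k .
\]
If $q_L\le1$, this follows by summing the tail of the series. If $q_L\ge1$, it
follows by bounding each term separately. In the latter case the same bound
holds for the finite sum alone, whether or not $M\in\Omega_L$. Now $q_L\ge1$
when $M=N+1$ and $L>L(N)$, and $\sum_LR^{-L}(L+c_0)^k\le c^{k+1}k!$. Summation
over $L$ therefore gives, for $M\in\Omega_\infty$ and large $N$,
\begin{equation}\label{gevrey}
\Big|\phi(M)-\sum_{j<k}\frac{b_j}{M^j}\Big|\le\frac{c^{k+1}k!}{|M|^k},\qquad
\Big|\hat\phi_N-\sum_{j<k}\frac{b_j}{(N+1)^j}\Big|\le\frac{c^{k+1}k!}{(N+1)^k}.
\end{equation}
The case $k=1$ is (i).

If some $b_j\ne0$, the second estimate gives $|\hat\phi_N|\ge N^{-K}$. If all
$b_j=0$, take $k=\lfloor|M|/(ce)\rfloor$ in the first estimate. It shows that
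$\phi$ decays exponentially in $|M|$. A bounded holomorphic function in a
half-plane that decays exponentially along the boundary line is zero, because
the Poisson integral of the logarithm of its modulus is $-\infty$. Apply this
in ${\rm Re}\,M\le-c_0-1$. Since $\Omega_\infty$ is connected,
$\phi\equiv0$. This proves (ii).

For (iii), note that $\phi\equiv0$ implies $|\phi_L|\le cR^{-L}$ on
$\Omega_\infty$, while $|\phi_L|\le c$ on $\Omega_L$. Fix $\eta\in(0,1)$ and
let $L=\lfloor(1-\eta)N\rfloor$. The circle $|M|=L+2c_0$ and its exterior lie
in $\Omega_L$. The circle lies in $\Omega_\infty$ except for an arc of bounded
length. Seen from $N+1$, this arc has harmonic measure at most $c/(\eta N)$ in
the exterior. As $\log|\phi_L|$ is subharmonic there, including at infinity,
\[
\log|\phi_L(N+1)|\le c-\Big(1-\frac c{\eta N}\Big)L\log R .
\]
Also $|\hat\phi_N-\phi_L(N+1)|\le cR^{-L}$. Hence
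$\hat\phi_N=O(R^{-(1-\eta)N})$ for every $\eta\in(0,1)$.
\end{proof}

\end{document}
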